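# Cost-Aware Sequential Elimination: A Short Proof of the Error Bound by Cross-Multiplication

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cost-aware best-arm identification seeks the arm with the largest ratio of expected reward to expected cost. Yahya, Maghsudi, and Stanczak bounded the error probability of a scalarized sequential elimination algorithm for this task. Their proof conditions on the surviving arms, reduces to a worst case, separates two empirical ratios by a tuned threshold, and applies Hoeffding's inequality twice. In this paper, we give a proof that needs none of these steps. We cross-multiply the two ratios and bound one exponential moment, using only convexity. This doubles the exponent, so a plain union bound completes the argument. Like the original, this proof concerns linear scalarization. A separate short argument establishes the stated bound for Chebyshev scalarization, which the original proof does not treat. Two exact examples show that the doubled constant is optimal and that the worst-case reduction can fail.

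**Index Terms.** Best-arm identification, sequential elimination, reward-to-cost ratio, multi-objective multi-armed bandits, error probability.

## I. Introduction

In fixed-budget best-arm identification (BAI), an agent spends a given number of pulls on $K$ arms and then recommends one of them. Successive rejects [2] discards the empirically worst arm after each round. *Shahrampour et al.* [3] allow any number of rejections per round, and *Khair and Komiyama* [4] optimize the round lengths. All these works rank the arms by their mean rewards.

When each pull also has a random cost, a natural criterion is the ratio of the mean reward to the mean cost. *Xia et al.* [5] study this criterion with one elimination per round, and *Qin et al.* [6] study it at a fixed confidence level. *Yahya, Maghsudi, and Stanczak* [1] use it to choose the beamwidths of unmanned aerial vehicles that perform federated learning. Their scalarized cost-aware general sequential elimination (S-C-G-Seq-El) algorithm handles vector rewards, general schedules, and costs that depend on the rewards. Its error bound [1, Theorem 1] is the subject of this paper. We know of no proof of it other than the original one. **Table I** compares the closest analyses.

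**Table I.** Analyses of sequential elimination.

| Paper | Criterion | Rejections per round | Highlights |
|---|---|---|---|
| [2] | Mean | One | Counting, a union bound, and Hoeffding's inequality |
| [3] | Mean | Any number | Extends [2] to general schedules |
| [1] | Ratio | Any number | Conditioning, a worst-case reduction, a tuned threshold, and Hoeffding's inequality |
| This paper, Theorem 1 | Ratio | Any number | Counting, a union bound, and convexity; twice the exponent of [1] |

### A. Motivation

A direct union bound over the rounds and the arms can have on the order of $K^2$ terms. For successive rejects, however, the prefactor in [1] is linear in $K$. To obtain it, the original proof treats the set of best arms as the worst possible active set, and it keeps only the comparisons associated with that set. This step is delicate because the active set depends on the samples being compared. Section V shows that the resulting intermediate inequality is false in general. The theorem itself is true, and it follows without this step.

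### B. Cross-Multiplication as a Proof Framework

After cross-multiplication, comparing two empirical ratios amounts to finding the sign of one average over pairs of samples. We show that the wrong sign has probability at most $e^{-4n\xi^2}$, where $n$ is the sample size and $\xi$ is the gap used in [1]. The corresponding estimate in [1] is $2e^{-2n\xi^2}$. With the doubled exponent, the direct union bound is at most the *square* of the desired bound. Since a probability is at most its own square root, the theorem follows.

The individual devices are classical. The counting step comes from *Audibert et al.* [2]. Writing a two-sample average as an average of sums of independent terms is due to *Hoeffding* [7, Section 5]. The moment calculation is the usual Chernoff bound for a walk with steps in $\{-1,0,1\}$, extended by convexity. We prove each of these steps in full. What is new, to our knowledge, is that they yield the gap of [1] with twice the exponent, which makes the worst-case reduction unnecessary.

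The extension to Chebyshev scalarization uses the threshold of [1] and the standard supermartingale method surveyed in [8].

### C. Our Contributions

- Proving the bound of [1] for linear scalarization from first principles, without conditioning and without citing a concentration inequality.
- Doubling the exponent in that setting and showing that the new constant is optimal.
- Establishing the bound, with its original constants, for Chebyshev scalarization. Thus, both scalarizations defined in [1] are covered.

### D. Paper Organization

**Section II** describes the model, and **Section III** states the bound to be proved. **Section IV** presents the results. **Section V** gives two examples, and **Section VI** summarizes the paper. The proofs are in **Section VII**, where Appendices A and B together replace the proof in [1].

## II. System Model

### A. Rewards, Costs, and Scalarization

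There are $K\ge2$ arms. The $t$-th pull of arm $k$ returns a reward vector $\boldsymbol X_{k,t}\in[0,1]^2$ and a cost $c_{k,t}\in[0,1]$, with means $\boldsymbol\mu_k$ and $\gamma_k>0$. The unit ranges are the normalization under which [1] applies Hoeffding's inequality.

Different pulls are independent, and pulls of the same arm are identically distributed. The rewards and the cost of a single pull may be arbitrarily dependent. As usual (see, e.g., [4]), we generate an independent infinite stream of samples for each arm in advance. The averages $\bar{\boldsymbol X}_{k,n}$ and $\bar c_{k,n}$ of the first $n$ samples are then defined even if arm $k$ is eliminated earlier.

Fix weights $\omega^1,\omega^2\ge0$ with $\omega^1+\omega^2=1$, where superscripts index the objectives. The scalarization function, denoted $f^j$ in [1], is either

$$
f(\boldsymbol x)=\omega^1x^1+\omega^2x^2\quad\text{(linear)}
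\qquad\text{or}\qquad
f(\boldsymbol x)=\min_{q\in\{1,2\}}\omega^q(x^q-\zeta^q)\quad\text{(Chebyshev)},
$$

where the fixed reference point satisfies $\zeta^q\le\min_k\mu_k^q$. In both cases, $a_k:=f(\boldsymbol\mu_k)\ge0$. The empirical ratio of arm $k$ is

$$
\hat r_{k,n}=\frac{f(\bar{\boldsymbol X}_{k,n})}{\bar c_{k,n}}.
$$

If the denominator vanishes, the ratio is $\pm\infty$ according to the sign of the numerator, and $0/0$ may be given any value.

### B. The Elimination Algorithm

Let $b_1,\dots,b_R$ be positive integers with sum $K-1$, and let $1\le n_1\le\dots\le n_R$ be deterministic sample sizes. The schedule in [1] is of this form, and we use no other property of it.

> **Algorithm 1.** S-C-G-Seq-El for one scalarization function [1]
>
> 1. Set $\boldsymbol G_1=\{1,\dots,K\}$.
> 2. For $\rho=1,\dots,R$, sample each arm in $\boldsymbol G_\rho$ until it has $n_\rho$ samples. Obtain $\boldsymbol G_{\rho+1}$ by removing the $b_\rho$ arms with the smallest $\hat r_{k,n_\rho}$, breaking ties arbitrarily.
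> 3. Recommend the arm in $\boldsymbol G_{R+1}$.

The sizes $g_\rho=|\boldsymbol G_\rho|$ are deterministic, with $g_1=K$ and $g_{\rho+1}=g_\rho-b_\rho$.

## III. Problem Formulation

Label the arms so that $a_1/\gamma_1\ge a_2/\gamma_2\ge\dots\ge a_K/\gamma_K$. For $k\ge2$, let $\sigma(k)$ be the round in which arm $k$ would be removed if the means were known. That is, $g_{\sigma(k)+1}<k\le g_{\sigma(k)}$. The gaps in [1] are

$$
\xi_k=\frac{a_1\gamma_k-a_k\gamma_1}{a_1+a_k+\gamma_1+\gamma_k},
\qquad
\Xi_\rho=\min_{k:\,\sigma(k)=\rho}\xi_k .
$$

Write

$$
P_e=\mathbb P\big[\boldsymbol G_{R+1}\ne\{1\}\big],\qquad
b=\max_\rho b_\rho,\qquad
M=\max_\rho\exp\big(-2n_\rho\Xi_\rho^2\big).
$$

In this notation, [1, Theorem 1] states that

$$
P_e\le 2RbM. \tag{1}
$$

If the best arm is not unique, then $\xi_2=0$ and $M=1$, so (1) is trivial. We therefore assume that $\xi_k>0$ for all $k\ge2$. The event that arm $k$ looks at least as good as arm 1 after $n$ samples is denoted by

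$$
E_{k,n}=\{\hat r_{k,n}\ge\hat r_{1,n}\}.
$$

## IV. The Error Probability of Sequential Elimination

### A. Linear Scalarization

The proof in [1] treats $f(\bar{\boldsymbol X}_{k,n})$ as an average of independent variables in $[0,1]$, as it is when $f$ is linear. The following proposition is the only estimate we need in this setting.

**Proposition 1.** *If $f$ is linear, then for all $k\ge2$ and $n\ge1$,*

$$
\mathbb P[E_{k,n}]\le\exp\big(-4n\xi_k^2\big).
$$

*Proof.* See Appendix A. ∎

**Theorem 1.** *If $f$ is linear, then*

$$
P_e\le R(K-1)\max_\rho\exp\big(-4n_\rho\Xi_\rho^2\big)\le(RbM)^2 .
$$

*In particular, $P_e\le RbM$, and (1) holds.*

*Proof.* See Appendix B. ∎

### B. Extension to Chebyshev Scalarization

For the Chebyshev function, $f(\bar{\boldsymbol X}_{k,n})$ is not a sample average, and it can be negative. Hence, neither the proof in [1] nor Proposition 1 applies. In this case, we keep the original exponent and control all sample sizes at once.

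**Proposition 2.** *For either scalarization and all $k\ge2$ and $N\ge1$,*

$$
\mathbb P\Big[\bigcup_{n\ge N}E_{k,n}\Big]\le2\exp\big(-2N\xi_k^2\big).
$$

*Proof.* See Appendix C. ∎

**Theorem 2.** *For either scalarization,*

$$
P_e\le\sum_{\rho=1}^R2b_\rho\exp\big(-2n_\rho\Xi_\rho^2\big)\le2RbM .
$$

*Proof.* See Appendix D. ∎

## V. Numerical Results

The two examples below are computed exactly and are not used in the proofs. In both, $f$ is linear and the two reward coordinates are equal, so the reward is a scalar $Y$.

The first example shows that the constant 4 in Theorem 1 cannot be increased. Let $K=2$ and $n_1=n$, and put $p=\frac12+\delta$ with $0<\delta<\frac12$. The rewards of arms 1 and 2 are Bernoulli with means $p$ and $1-p$, and each pull costs $1-Y$. Then $\Xi_1=\delta$.

The algorithm errs whenever $\bar Y_{1,n}<\bar Y_{2,n}$. Equivalently, it errs whenever the $\mathrm{Bin}(2n,p)$ variable $n\bar Y_{1,n}+n(1-\bar Y_{2,n})$ is less than $n$. Thus,

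$$
P_e\ge\binom{2n}{n-1}p^{n-1}(1-p)^{n+1}\sim\frac{1-p}{p\sqrt{\pi n}}\,(1-4\delta^2)^n\qquad(n\to\infty).
$$

The claim follows because $-\ln(1-4\delta^2)/\delta^2\to4$ as $\delta\to0$.

The second example concerns the worst-case reduction in [1], whose conclusion is

$$
P_e\le\sum_{k=2}^K\mathbb P\big[E_{k,n_{\sigma(k)}}\big]. \tag{2}
$$

Take $K=3$, unit costs, $b_1=b_2=1$, and $(n_1,n_2)=(1,2)$. This is successive rejects with a budget of 7. The rewards are as follows.

- Arm 1 always returns $0.5$.
- Arm 2 returns $0$ or $0.4$ with equal probability, so $a_2=0.2$.
- Arm 3 returns $1$ with probability $0.1$ and returns $0.1$ otherwise, so $a_3=0.19$.

The right side of (2) is $\mathbb P[E_{2,2}]+\mathbb P[E_{3,1}]=0+0.1$. Arm 3 wins if its first reward is $1$. It also wins if its first two rewards are $(0.1,1)$ and the first reward of arm 2 is $0$. Therefore,

$$
P_e\ge0.1+0.9\cdot0.1\cdot0.5=0.145,
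$$

and (2) fails. The proofs below do not rely on it.

## VI. Conclusion

We gave an elementary proof of the error bound for S-C-G-Seq-El. For linear scalarization, cross-multiplying the empirical ratios doubles the exponent of each comparison. That gain pays for a union bound over all arms and rounds, so the distribution of the active set never has to be studied. The bound also holds with its original constants for Chebyshev scalarization.

## VII. Appendix

### A. Proof of Proposition 1

Let $Y_{i,t}=f(\boldsymbol X_{i,t})\in[0,1]$, so that $\bar Y_{i,n}=f(\bar{\boldsymbol X}_{i,n})$ and $\mathbb E[Y_{i,t}]=a_i$. Put $u=a_1\gamma_k$ and $v=a_k\gamma_1$, so that $u>v\ge0$. Define

$$
H_{s,t}=Y_{k,t}\,c_{1,s}-Y_{1,s}\,c_{k,t}.
$$

The two products lie in $[0,1]$. Their means are $v$ and $u$, because the factors of each product come from different arms.

For $\tau>1$ and $x,y\in[0,1]$, convexity gives $\tau^x\le1+(\tau-1)x$ and $\tau^{-y}\le1-(1-1/\tau)y$. Multiplying and dropping the nonpositive cross term, we get $\tau^{x-y}\le1+(\tau-1)x-(1-1/\tau)y$. Hence,

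$$
\mathbb E\big[\tau^{H_{s,t}}\big]\le1-u-v+\tau v+u/\tau .
$$

For $\ell=1,\dots,n$, let $S_\ell=\sum_{s=1}^nH_{s,s+\ell}$, with indices taken modulo $n$. The terms of each $S_\ell$ use disjoint samples, so they are independent. Moreover,

$$
\frac1n\sum_{\ell=1}^nS_\ell=n\big(\bar Y_{k,n}\,\bar c_{1,n}-\bar Y_{1,n}\,\bar c_{k,n}\big),
$$

which is nonnegative on $E_{k,n}$. By convexity, $\frac1n\sum_\ell\tau^{S_\ell}\ge1$ on that event. Taking expectations,

$$
\mathbb P[E_{k,n}]\le\frac1n\sum_{\ell=1}^n\mathbb E\big[\tau^{S_\ell}\big]\le(1-u-v+\tau v+u/\tau)^n .
$$

Take $\tau=\sqrt{u/v}$, or let $\tau\to\infty$ if $v=0$. The right side becomes $\big(1-(\sqrt u-\sqrt v)^2\big)^n\le e^{-n(\sqrt u-\sqrt v)^2}$. Finally, the arithmetic–geometric mean inequality gives

$$
\sqrt u-\sqrt v=\frac{u-v}{\sqrt{a_1\gamma_k}+\sqrt{a_k\gamma_1}}\ge\frac{2(u-v)}{a_1+\gamma_k+a_k+\gamma_1}=2\xi_k .\qquad\blacksquare
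$$

### B. Proof of Theorem 1

Suppose that arm 1 is removed in round $\rho$. The $g_{\rho+1}$ survivors have distinct labels, all at least 2, so one of them has a label $k>g_{\rho+1}$. For this arm, $\sigma(k)\le\rho$ and $E_{k,n_\rho}$ occurs. Thus, for any scalarization,

$$
\big\{\boldsymbol G_{R+1}\ne\{1\}\big\}\subseteq\bigcup_{k=2}^K\ \bigcup_{\rho=\sigma(k)}^R E_{k,n_\rho}. \tag{3}
$$

There are at most $R(K-1)$ events in (3). Each satisfies $n_\rho\xi_k^2\ge n_{\sigma(k)}\Xi_{\sigma(k)}^2$, so by Proposition 1 each has probability at most $M^2$. Since $K-1\le Rb$ and $b\ge1$,

$$
P_e\le R(K-1)M^2\le(RbM)^2 .
$$

As $P_e\le1$, it follows that $P_e\le\sqrt{P_e}\le RbM$. ∎

### C. Proof of Proposition 2

We use two standard facts.

- *Hoeffding's lemma* [7]. If $Z$ has mean zero and takes values in an interval of length one, then $\mathbb E[e^{\lambda Z}]\le e^{\lambda^2/8}$ for all real $\lambda$.
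- *Ville's inequality* (see [8, Section 2.3]). If $(L_n)_{n\ge0}$ is a nonnegative supermartingale with $L_0=1$, then $\mathbb P[\exists n:L_n\ge x]\le1/x$ for all $x>0$.

Write $\xi=\xi_k$ and $m=e^{-2N\xi^2}$. We may assume that $m\le\frac12$, since the claim is trivial otherwise. Let

$$
\alpha=\frac{\gamma_1+\gamma_k}{a_1+a_k+\gamma_1+\gamma_k}\in(0,1),
\qquad
\phi(\boldsymbol x,c)=\alpha f(\boldsymbol x)-(1-\alpha)c .
$$

Then $\phi(\boldsymbol\mu_1,\gamma_1)=\xi$ and $\phi(\boldsymbol\mu_k,\gamma_k)=-\xi$. On $E_{k,n}$, comparing both ratios with the threshold $(1-\alpha)/\alpha$ of [1] shows that $\phi(\bar{\boldsymbol X}_{1,n},\bar c_{1,n})\le0$ or $\phi(\bar{\boldsymbol X}_{k,n},\bar c_{k,n})\ge0$.

Both scalarizations satisfy $f(\boldsymbol x)-f(\boldsymbol y)\le\sum_q\omega^q(x^q-y^q)^+$, where $x^+=\max\{x,0\}$. For the Chebyshev function, this follows by taking the index that attains the minimum at $\boldsymbol y$. Let $\boldsymbol w=(\alpha\omega^1,\alpha\omega^2,1-\alpha)$, whose entries sum to one. Then $E_{k,n}$ implies

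$$
\sum_{i=1}^3w_i\,(D_{n,i})^+\ge\xi \tag{4}
$$

for at least one of the two choices

$$
\boldsymbol D_n=(\boldsymbol\mu_1-\bar{\boldsymbol X}_{1,n},\ \bar c_{1,n}-\gamma_1),
\qquad
\boldsymbol D_n=(\bar{\boldsymbol X}_{k,n}-\boldsymbol\mu_k,\ \gamma_k-\bar c_{k,n}).
$$

Fix either choice. By Hoeffding's lemma with $\lambda=4\xi$,

$$
L_n=\sum_{i=1}^3w_i\exp\big(4n\xi D_{n,i}-2n\xi^2\big),\qquad L_0=1,
$$

is a nonnegative supermartingale with respect to that arm's samples. If (4) holds at some $n\ge N$, then $e^x\ge e^{x^+}-1$ and convexity give

$$
L_n\ge e^{-2n\xi^2}\big(e^{4n\xi^2}-1\big)\ge\frac1m-m .
$$

By Ville's inequality, this happens with probability at most $p=m/(1-m^2)<1$.

The two choices involve different arms, so the corresponding events are independent. Using $p=m+m^2p$ and $p\ge m\ge2m^2$, their union has probability at most

$$
1-(1-p)^2=2m-p\,(p-2m^2)\le2m .\qquad\blacksquare
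$$

### D. Proof of Theorem 2

Apply Proposition 2 with $N=n_{\sigma(k)}$ to each inner union in (3). Since exactly $b_\rho$ arms have $\sigma(k)=\rho$,

$$
P_e\le\sum_{k=2}^K2\exp\big(-2n_{\sigma(k)}\xi_k^2\big)\le\sum_{\rho=1}^R2b_\rho\exp\big(-2n_\rho\Xi_\rho^2\big)\le2RbM .\qquad\blacksquare
$$
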